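# SUPERMODULAR GAMES WITH BOUNDED PAYOFFS ON NONCOMPACT SUBLATTICES OF $\mathbb R^m$: THE JOINT STRATEGY SETS THAT GUARANTEE APPROXIMATE EQUILIBRIUM POINTS

Claude

*Autonomous unpublished manuscript*

Let the set $\mathbb K$ of feasible joint strategies be an arbitrary nonempty sublattice of $\mathbb R^m$. It is proved that every supermodular game on $\mathbb K$ with bounded payoffs has a pure $\varepsilon$-equilibrium point for every $\varepsilon>0$ if and only if the graph of unilateral deviations on $\mathbb K$ has a component of finite diameter. No compactness, completeness or continuity is assumed. The condition remains sufficient in arbitrary distributive lattices, where a Round–Robin procedure with switching costs stops after a number of moves that does not depend on the dimension. For closed sublattices of $\mathbb R^m$ with a single component, the sets that guarantee exact equilibrium points under sup-compact payoffs are also characterized.

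*Keywords:* supermodular game, noncompact set of joint strategies, shared constraint, approximate equilibrium point, Round–Robin optimization

*Classification:* 91A10

## 1. INTRODUCTION

The subject of this paper is supermodular games with finitely many players whose set $\mathbb K$ of feasible joint strategies is a lattice, but need be neither compact nor a Cartesian product. The question is which property of $\mathbb K$ takes the place of compactness.

The classical existence theorems [9, 14, 15, 16, 20] assume compact or complete lattices and semicontinuous payoffs. Shared constraints in general compact lattices are treated in [19], and semicontinuity is weakened for totally ordered strategies in [11]. Flores-Hernández and Montes-de-Oca [4], motivated by the queues in tandem of [18], allow a noncompact $\mathbb K$. Their approximation of an equilibrium point requires a least joint strategy, continuous sup-compact payoffs, and feasible sets that are nested, lower hemicontinuous and contained in compact sets. By the theorem of Davis [2], the fixed point theorem behind the classical theory fails on every incomplete lattice.

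When best responses need not exist, the natural objects are $\varepsilon$-equilibrium points. They exist in bounded potential games [10]. A general bounded game may lack them even in mixed strategies [17]; see [12] for sufficient conditions and [6] for finitely additive strategies. The closest antecedent is Kukushkin [7], who obtains pure approximate equilibria from ordinal single crossing conditions, for linearly ordered strategy sets without shared constraints. Ordinal conditions alone are not enough on $\mathbb R^2$ (see Example 4.8). In [3], approximate equilibria of supermodular games are computed for Lipschitz payoffs on bounded boxes.

The main contribution here is a necessary and sufficient condition (Theorem 4.6). Join two points of a sublattice $\mathbb K\subset\mathbb R^m$ when they differ in the strategy of one player only. Then exactly one of the following holds.

- Some component of this graph has finite diameter, and every supermodular game on $\mathbb K$ with bounded payoffs has a pure $\varepsilon$-equilibrium point for every $\varepsilon>0$.
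- All components have infinite diameter, and there is a supermodular game on $\mathbb K$ with payoffs in $[0,1]$ in which, at every joint strategy, some player can gain at least $1/(288m^4)$.

The first alternative covers all product sets, all compact sublattices, and all sets with the nestedness property of [4].

The positive part is constructive and holds in arbitrary distributive lattices (Theorem 3.2). With $n$ players, payoffs in $[0,1]$ and $\varepsilon\le1$, at most $2(7nH/\varepsilon)^H$ improving moves are needed from any point of such a component. Here $H$ is the *depth* of the component, which is 1 for product sets and at most 2 under nestedness. The exponent $H$ cannot be lowered for this procedure. The idea of moving first in one direction and then in the other comes from the study of improvement paths [5, 8]. The new ingredients are a system of switching costs, which makes the gains telescope, and the construction of counterexamples from shortest paths.

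Section 2 contains the terminology and the basic inequalities. The algorithm is studied in Section 3. Section 4 gives the characterization, and its counterpart for exact equilibrium points on closed sets with a single component.

## 2. MOVES IN A LATTICE OF JOINT STRATEGIES

### 2.1. Terminology and basic properties

Let $N=\{1,\dots,n\}$ be the set of players. Let $L_1,\dots,L_n$ be distributive lattices, for instance Euclidean spaces or spaces of real functions, and let $\mathbb K$ be a nonempty sublattice of their product. A joint strategy is written $x=(x_{-i},x_i)$. The words *increasing* and *decreasing* are used in the weak sense. For $x\in\mathbb K$ put

$$A_i(x_{-i})=\{a:(x_{-i},a)\in\mathbb K\},\qquad S_i(x)=\{y\in\mathbb K:y_{-i}=x_{-i}\},$$

$$\mathbb K(x)=\{y\in\mathbb K:(x_{-i},y_i)\in\mathbb K\text{ for all }i\}.$$

The set $S_i(x)$ is called an *$i$-section*. A pair $x,y$ with $y\in S_i(x)$ is a *move* of player $i$, and it is *upward* if $x\le y$. A *path* is a finite sequence whose consecutive terms form moves. Taking the join, or the meet, of both points of a move with a fixed element of $\mathbb K$ gives a move of the same player. This fact will be used repeatedly.

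The classes of points joined by paths are the *components* of $\mathbb K$. A lattice with only one component is called *connected*; no topological meaning is intended. The *diameter* of a component is the supremum, over pairs of its points, of the least number of moves joining them.

The *depth* of a component $Q$ is the least integer $H\ge1$ such that, for all comparable $x,y\in Q$, there is a monotone sequence $x=v^0,\dots,v^H=y$ with $v^j\in\mathbb K(v^{j-1})$ for each $j$. It is infinite if there is no such integer.

**Lemma 2.1.** Let $Q$ be a component of $\mathbb K$.

a) $Q$ is a sublattice, and it contains every point of $\mathbb K$ lying between two of its points.

b) If $x\le y$ are joined by a path of $r$ moves, then they are joined by an increasing path of $r$ moves.

c) $Q$ has finite diameter if and only if it has finite depth.

*Proof.* Let $v^0,\dots,v^r$ be a path from $x$ to $y$. Its join and its meet with $x$ lead from $x$ to $x\vee y$ and to $x\wedge y$. If $x\le z\le y$, its meet with $z$ leads from $x$ to $z$. This proves a). For b), use the points $(v^0\vee\dots\vee v^t)\wedge y$.

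By b), finite diameter implies finite depth. Conversely, a monotone step from $v$ to $v'\in\mathbb K(v)$ splits into $n$ moves, by taking successive joins or meets of the points $(v_{-i},v'_i)$. Passing through $x\vee y$ shows that the diameter is at most $2nH$. □

### 2.2. Supermodular games

As in [4], payoff functions $f_i:\mathbb K\to\mathbb R$ define a *supermodular game* if each $f_i$ is supermodular on every $i$-section and

$$f_i(x_{-i},b)-f_i(x_{-i},a)\le f_i(y_{-i},b)-f_i(y_{-i},a)\tag{1}$$

whenever $a\le b$, $x_{-i}\le y_{-i}$ and the four points belong to $\mathbb K$. These conditions are preserved by reversing the order, and by adding to $f_i$ a function of $x_{-i}$.

A point $x\in\mathbb K$ is an *$\varepsilon$-equilibrium point* if $f_i(y)\le f_i(x)+\varepsilon$ for all $i$ and all $y\in S_i(x)$. For $\varepsilon=0$ it is an *equilibrium point*.

**Lemma 2.2.** In a supermodular game, if $x$ and $y$ lie in the same component and $x_{-i}\le y_{-i}$, then

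$$f_i(x)-f_i(x\wedge y)\le f_i(x\vee y)-f_i(y).$$

*Proof.* Take an increasing path $x\wedge y=w^0,\dots,w^r=y$. Then $x\vee w^t\in S_i(w^t)$, and it suffices to show that $f_i(x\vee w^t)-f_i(w^t)$ increases with $t$. If the move from $w^t$ to $w^{t+1}$ belongs to a player other than $i$, this is (1). If it belongs to $i$, then $x\vee w^t$ and $w^{t+1}$ lie in one $i$-section. Their join is $x\vee w^{t+1}$ and their meet is $(x\wedge w^{t+1})\vee w^t=w^t$, so supermodularity applies. □

Let $U_i(x)$ be the supremum of $f_i(y)-f_i(x)$ over $y\in S_i(x)$ with $y\ge x$. Let $D_i(x)$ be the corresponding supremum over $y\le x$.

**Lemma 2.3.** Consider a supermodular game.

a) $f_i(y)-f_i(x)\le U_i(x)+D_i(x)$ for every $y\in S_i(x)$.

b) If $x\le x'$ lie in one component, $y\in S_i(x')$ and $y\le x'$, then $f_i(y)\le f_i(x\vee y)+D_i(x)$.

c) Let $x,x'$ be an upward move of player $j$, and suppose that $f_j(w)\le f_j(x')+\eta$ for all $w\in\mathbb K$ with $x\le w\le x'$. Then $D_j(x')\le D_j(x)+\eta$, and $D_i(x')\le D_i(x)$ for $i\ne j$.

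*Proof.* Part a) is the supermodular inequality for $x$ and $y$. In b), Lemma 2.2 gives
$$f_i(y)-f_i(x\vee y)\le f_i(x\wedge y)-f_i(x)\le D_i(x).$$
Part c) follows from b), because $x\vee y=x'$ if $i\ne j$, and $x\le x\vee y\le x'$ if $i=j$. □

## 3. AN ALGORITHM TO REACH AN APPROXIMATE EQUILIBRIUM POINT

### 3.1. Round–Robin optimization with switching costs

Let $Q$ be a component of finite depth $H$, and let $u\in Q$. Define

$$R_0=\{u\},\qquad R_j=\{y: y\in\mathbb K(v)\text{ and }y\ge v\text{ for some }v\in R_{j-1}\}.$$

These sets increase with $j$, and $R_H=\{y\in Q:y\ge u\}$. Each of them is closed under joins, since $y\in\mathbb K(v)$ and $y'\in\mathbb K(v')$ imply $y\vee y'\in\mathbb K(v\vee v')$.

For $u\le x\le y$ in $Q$, define the *rank*

$$r(x,y)=\min\{j: y\le x\vee v\text{ for some }v\in R_j\}.$$

It takes values in $\{0,\dots,H\}$, increases with $y$, and vanishes only for $y=x$.

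**Algorithm 3.1.** Given $\varepsilon>0$, put $\delta=\varepsilon/(2H+3)$ and $\eta_t=2^{-t-1}\delta$ for $t\ge0$.

The *ascending phase* from $u$ starts at $x^0=u$ and examines the players cyclically. Suppose that player $i$ is examined at the current point $x^t$.

- If $U_i(x^t)\le(H+1)\delta$, the player passes.
- Otherwise, the player moves to a point $x^{t+1}$ of $\{y\in S_i(x^t):y\ge x^t\}$ at which $f_i(y)-\delta\,r(x^t,y)$ is within $\eta_t$ of its supremum over that set.

The phase ends when $n$ players pass in succession. The *descending phase* is the same procedure for the reversed order.

a) Run the descending phase from an arbitrary point of $Q$.

b) Run the ascending phase from the point reached in a), and stop.

When $H=1$ all nontrivial moves have the same cost, so the mover simply takes a nearly best response in the prescribed direction.

**Theorem 3.2.** Consider a supermodular game on a sublattice $\mathbb K$ of a product of $n$ distributive lattices, and let $Q$ be a component of finite depth $H$. Suppose that no move in $Q$ changes the payoff of the mover by more than $B$, and let $0<\varepsilon\le B$. Then Algorithm 3.1 stops at an $\varepsilon$-equilibrium point after at most

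$$2\,(7nHB/\varepsilon)^H$$

moves, each of which strictly improves the payoff of the mover.

*Proof.* The moves are counted in the ascending phase; the other phase is symmetric.

If player $i$ moves at $x^t$, the supremum in the algorithm is at least $f_i(x^t)+U_i(x^t)-H\delta>f_i(x^t)+\delta$. So the move is a strict improvement, and its rank is at least 1. Moreover, for $w\in\mathbb K$ with $x^t\le w\le x^{t+1}$,

$$f_i(x^{t+1})-f_i(w)\ \ge\ \delta\,[r(x^t,x^{t+1})-r(x^t,w)]-\eta_t\ \ge\ -\eta_t.\tag{2}$$

*Claim.* If all the moves in a block $x^k,\dots,x^T$ have rank at most $j$, where $j\ge1$, then each player makes at most $1+B/\delta$ moves of rank $j$ in that block.

Since $R_j$ is closed under joins, there is $y\in R_j$ with $x^T\le x^k\vee y$. Choose $v\in R_{j-1}$ with $v\le y$ and $y\in\mathbb K(v)$, and fix a player $i$. The point $y'=(y_{-i},v_i)$ belongs to $\mathbb K$, being the join of $v$ and the points $(v_{-l},y_l)$, $l\ne i$. Put

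$$z^t=(x^t\vee y')\wedge x^T=x^t\vee(y'\wedge x^T),\qquad k\le t\le T.$$

Because $x^T_{-i}\le x^k_{-i}\vee y_{-i}$, all these points lie in the single section $S_i(x^T)$. Also, $z^{t+1}=z^t\vee x^{t+1}$. If the mover at $x^t$ is not $i$, then $z^{t+1}=z^t$.

If the mover is $i$, let $w^t=z^t\wedge x^{t+1}$. Then $x^t\le w^t\le x^{t+1}$, $w^t_{-i}=x^t_{-i}$ and $w^t_i\le x^t_i\vee v_i$. Hence $w^t\le x^t\vee v$, so $r(x^t,w^t)\le j-1$. Lemma 2.2, applied to $x^{t+1}$ and $z^t$, gives

$$f_i(x^{t+1})-f_i(w^t)\le f_i(z^{t+1})-f_i(z^t).$$

By (2), the left side is at least $\delta-\eta_t$ for a move of rank $j$, and at least $-\eta_t$ for any other move of $i$. If $i$ makes $\nu$ moves of rank $j$, summation over $t$ yields
$$\nu\delta-\delta\le f_i(z^T)-f_i(z^k)\le B.$$
This proves the claim.

Put $M=n(1+B/\delta)$. A block with ranks at most $j$ contains at most $M$ moves of rank $j$, which cut it into at most $M+1$ blocks with ranks at most $j-1$. By induction on $j$, it has at most $(M+1)^j-1$ moves. Since $M+1\le7nHB/\varepsilon$, the stated bound follows.

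At the end of step a), $D_i\le(H+1)\delta$ for all $i$. By (2) and Lemma 2.3 c), step b) raises each $D_i$ by at most $\sum_t\eta_t\le\delta$. At its end, $U_i\le(H+1)\delta$. By Lemma 2.3 a), no player can then gain more than $(2H+3)\delta=\varepsilon$. □

**Corollary 3.3.** Consider a supermodular game with payoffs in $[0,1]$, and let $0<\varepsilon\le1$.

a) If $\mathbb K$ is a product of distributive lattices, an $\varepsilon$-equilibrium point is reached from any joint strategy in at most $14n/\varepsilon$ moves.

b) If each $A_i(\cdot)$ is increasing or decreasing with respect to inclusion, as in [4], then at most $2(14n/\varepsilon)^2$ moves suffice from any joint strategy.

*Proof.* In a), $\mathbb K(x)=\mathbb K$ for all $x$, so $\mathbb K$ is connected and $H=1$.

In b), let $I$ be the set of players with increasing $A_i(\cdot)$, and let $J=N\setminus I$. For $x\le y$ in $\mathbb K$, the points $(x_{-j},y_j)$, $j\in J$, and $(y_{-i},x_i)$, $i\in I$, are feasible. So are the joins of points of the first kind and the meets of points of the second kind. Therefore $v=(x_I,y_J)$ satisfies $v\in\mathbb K(x)\cap\mathbb K(y)$ and $x,y\in\mathbb K(v)$. Thus $\mathbb K$ is connected and $H\le2$. □

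### 3.2. Examples

**Example 3.4.** Queues in tandem (see [4, 18]). The set $\{0<\mu_1<\dots<\mu_n\}$ has no least element and no greatest element. Its depth is at most $n$, since the rates can be raised in the order $n,\dots,1$ and lowered in the opposite order. So Theorem 3.2 applies to every bounded supermodular game on it.

Corollary 3.3 b) applies to the set $\{0\le\mu_1<\mu_2\le\mu\}\cup\{(0,0),(\mu,\mu)\}$ of [4]. Here $\varepsilon=0$ cannot be allowed. Take
$$f_1=-(\mu_1-3\mu/4)^2,\qquad f_2=-(\mu_2-\mu/2)^2.$$
Server 2 is at a best response only if $\mu_2=\mu/2$ or $\mu_1=\mu_2=\mu$, and in both cases server 1 can improve. A bounded function on a noncompact section is not sup-compact, so Lemmas 3.5 and 4.4 of [4] need an additional hypothesis.

**Example 3.5.** Fix positive integers $H$ and $M$, and take $H+1$ players with nonnegative integer strategies. Put $x_0=0$, $k'=k-1$ for $k\le H$, and $(H+1)'=H-1$. Let $\mathbb K=\{x:x_k\ge Mx_{k'}\text{ for all }k\}$. Define the targets

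$$t_k=M(x_{k'}+1)\quad(k<H),$$
$$t_H=\min\{M(x_{H-1}+1),\,x_{H+1}+1\},\qquad t_{H+1}=\min\{M(x_{H-1}+1),\,x_H+1\},$$

and the payoffs $f_k(x)=\min\{x_k,t_k\}/M-x_{k'}$.

**Lemma 3.6.** Example 3.5 is a supermodular game with payoffs in $[0,1]$ on a connected lattice of depth at most $H$. Consider an increasing path from the origin in which no mover goes beyond the least best response. If it ends at an $\varepsilon$-equilibrium point with $\varepsilon<1/M$, then it has at least $M^H/2$ moves.

*Proof.* Each $t_k$ is an increasing function of $x_{-k}$ with values in $[Mx_{k'},Mx_{k'}+M]$. This gives (1) and the range of the payoffs. To go from $x$ to $y\ge x$, raise players $H$ and $H+1$ in one step, and then players $H-1,\dots,1$. To go down, reverse this order.

Along the path, $x_k\le t_k$ for all $k$. In particular $x_{H+1}\le x_H+1$, so a move raises $x_H$ by at most 2. A player below the target gains $1/M$ by adding one unit, if that is feasible, and it is always feasible for players $H$ and $H+1$. So both are at their targets at the final point, which forces $x_H=x_{H+1}=M(x_{H-1}+1)$. Then player $H-1$ is free to add one unit and must also be at the target, and so on down to player 1. Hence $x_H\ge M^H$. □

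Round–Robin optimization with least best responses, as in [4, 15], generates such a path. So does Algorithm 3.1 when it starts at the origin and selects least maximizers. Thus the exponent $H$ in Theorem 3.2 cannot be lowered.

## 4. THE JOINT STRATEGY SETS THAT GUARANTEE EQUILIBRIUM POINTS

From now on $L_i=\mathbb R^{m_i}$ and $m=\sum_i m_i$. The $p$th real coordinate of $x$ is written $x(p)$, and each coordinate belongs to one player. For a set $C$ of coordinates, $x_C$ is the restriction of $x$ to $C$. The corresponding projections of a set $Q$ are $Q(p)$ and $Q_C$. Moves in $Q_C$ are defined as before, so the projections of a connected sublattice are connected sublattices.

### 4.1. Components of infinite diameter

Let $Q$ be a nonempty sublattice of $\mathbb R^m$. For $a\in Q(p)$ and $b\in Q(q)$, say that $(p,a)$ *blocks* $(q,b)$ if

$$x\in Q,\ x(p)\le a\quad\Longrightarrow\quad x(q)<b.$$

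Write $p\triangleright q$ if every $(q,b)$ is blocked by some $(p,a)$. This relation is transitive. Put two distinct coordinates in the same *class* when they are related in both directions. Number the classes $C_1,C_2,\dots$ so that $p\triangleright q$ never holds when the class of $p$ comes after that of $q$.

A class is *shared* if it contains coordinates of at least two players. In a shared class, $p\triangleright q$ for all of its members $p,q$, including $p=q$.

**Lemma 4.1.** There is $u\in Q$ with the following property. If $y\in Q$, $y\le u$ and $E=C_1\cup\dots\cup C_k$, then the point equal to $u$ on $E$ and to $y$ elsewhere belongs to $Q$.

*Proof.* For each pair with $p\not\triangleright q$, fix $b_{pq}\in Q(q)$ such that no $(p,a)$ blocks $(q,b_{pq})$. Taking a finite meet, choose $u\in Q$ with $u(q)\le b_{pq}$ for all these pairs.

Let $z$ be the point in the statement. For all $p,q$ there is $x^{pq}\in Q$ with $x^{pq}(p)\le z(p)$ and $x^{pq}(q)\ge z(q)$. Indeed, $u$ serves if $p\in E$, and $y$ serves if $q\notin E$. In the remaining case $p\not\triangleright q$, and the point exists because $(p,y(p))$ does not block $(q,b_{pq})$. Therefore $z=\bigvee_q\bigwedge_p x^{pq}\in Q$. □

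The last step is the classical description of a sublattice by its two-dimensional projections [1, 13].

An *ascending ladder* $\tau$ in $\mathbb K$ is a sequence of nonempty sets

$$\tau_0\supset\tau_1\supset\cdots,\qquad\tau_s=\{x\in\mathbb K:x(c_s)\ge a_s\},$$

where $c_s$ alternates between two coordinates of different players. A *descending ladder* is defined with $\le$ in place of $\ge$. Put $\tau_\infty=\bigcap_s\tau_s$. One of the coordinates $c_s,c_{s+1}$ is constant on any given section. Hence

$$\text{a section that meets }\tau_{s+1}\text{ is contained in }\tau_s.\tag{3}$$

In particular, $\tau_\infty$ is a union of components. A component *follows* the ladder if it meets every $\tau_s$ but not $\tau_\infty$.

**Lemma 4.2.** A component $Q$ of $\mathbb K$ has infinite diameter if and only if it follows an ascending or a descending ladder.

*Proof.* By (3), a path from a point outside $\tau_s$ to a point of $\tau_{s+k}$ has more than $k$ moves. So a component that follows a ladder has infinite diameter.

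Observe next that blocking in $Q$ extends to $\mathbb K$. Suppose that $y\in\mathbb K$, $y(p)\le a$ and $y(q)\ge b$, with $a\in Q(p)$ and $b\in Q(q)$. Take $x\le x'$ in $Q$ with $x(p)\le a$ and $x'(q)\ge b$. Then $(y\vee x)\wedge x'$ satisfies the same two inequalities as $y$, and it lies in $Q$ by Lemma 2.1 a).

If $Q$ has a shared class, let $c_s$ alternate between two of its coordinates that belong to different players. Choose $a_s\in Q(c_s)$ successively, so that $(c_{s+1},a_{s+1})$ blocks $(c_s,a_s)$ and the numbers $a_{2s}$ are coinitial in $Q(c_0)$. Blocking forces $a_{2s+2}<a_{2s}$. So the sets $\{x\in\mathbb K:x(c_s)\le a_s\}$ form a descending ladder followed by $Q$. Symmetrically, if $-Q$ has a shared class, then $Q$ follows an ascending ladder.

Suppose that neither $Q$ nor $-Q$ has a shared class. By Lemma 4.1 and its dual, there are $u,v\in Q$ such that every point of $Q$ below $u$ is within $m$ moves of $u$, and every point of $Q$ above $v$ is within $m$ moves of $v$. Let $u$ and $v$ be joined by $\ell$ moves. For $x\in Q$ there is then a path of at most $2m+\ell$ moves from $x\wedge u$ to $x\vee v$. Its join with $x$ leads from $x$ to $x\vee v$. So every point of $Q$ is within $3m+\ell$ moves of $v$. □

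### 4.2. Approximate equilibrium points

A *score* on a subset of a Euclidean space is a function $G(x)=\sum_p g_p(x(p))$, where each $g_p$ is an increasing real function on the corresponding projection. The next three lemmas build scores that change little in any one move, but can always be raised until a prescribed target is reached.

**Lemma 4.3.** Let $Q$ be a connected sublattice of $\mathbb R^d$, and let $\alpha\le\beta$ in $Q$. There are finite sets $T_p\subset(\alpha(p),\beta(p)]$ such that the score
$$G(x)=\sum_p|\{t\in T_p:t\le x(p)\}|$$
has the following properties.

a) A move in $Q$ changes $G$ by at most $2d$.

b) If $x\in Q$, $x\ge\alpha$ and $x\not\ge\beta$, there is an upward move $x,y$ with $y\le x\vee\beta$ and $G(y)\ge G(x)+1$.

*Proof.* For an increasing path from $\alpha$ to $\beta$, let $T_p$ be the set of values other than $\alpha(p)$ taken by coordinate $p$. Choose a path $w^0,\dots,w^r$ that minimizes $\sum_p|T_p|$.

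For b), let $k$ be the last index with $w^k\le x$, and take $y=x\vee w^{k+1}$. Some coordinate has $w^{k+1}(p)>x(p)$, and this value lies in $T_p$.

For a), let $x,y$ be a move. Replacing it by $x\wedge y,\ x\vee y$, assume that it is upward. The map $z\mapsto(z\vee\alpha)\wedge\beta$ preserves moves and $G$, so assume also that $\alpha\le x\le y\le\beta$. Then

$$w^0\wedge x,\ \dots,\ w^r\wedge x=x,\quad y=w^0\vee y,\ \dots,\ w^r\vee y$$

is another increasing path from $\alpha$ to $\beta$. Apart from $\alpha(p)$, the values of its $p$th coordinate lie in
$$\big(T_p\setminus(x(p),y(p)]\big)\cup\{x(p),y(p)\}.$$
By minimality, $G(y)-G(x)=\sum_p|T_p\cap(x(p),y(p)]|\le2d$. □

**Lemma 4.4.** Let $Q$ be a connected sublattice of $\mathbb R^m$ with a greatest element $v$. There is a score on $Q$ that changes by at most $8m$ in every move, and that can be raised by at least 1 by an upward move from every $x\ne v$.

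*Proof.* Take $u$ from Lemma 4.1. For each class $C$, a score $G_C$ on $Q_C$ will be constructed such that:

i) a move changes $G_C$ by at most $6|C|$;

ii) $G_C(\xi)=G_C(\xi\wedge u_C)$;

iii) from every $\xi\le u_C$ with $\xi\ne u_C$, there is an upward move to some $\xi'\le u_C$ with $G_C(\xi')\ge G_C(\xi)+1$.

If $C$ is not shared, take $G_C(\xi)=|\{p\in C:\xi(p)\ge u(p)\}|$ and $\xi'=u_C$.

If $C$ is shared, choose $u_C=w^0\ge w^1\ge\cdots$ in $Q_C$ with two properties: $(p,w^{s+1}(p))$ blocks $(q,w^s(q))$ for all $p,q\in C$, and every point of $Q_C$ is above some $w^s$. This is done with finite meets, using $p\triangleright q$ and a coinitial sequence in each $Q(p)$. Let $G^s$ be given by Lemma 4.3 for $w^{s+1}\le w^s$ in $Q_C$, and put

$$G_C(\xi)=\sum_{s\ge0}\big(G^s(\xi)-G^s(w^s)\big).$$

The terms with $w^s\le\xi$ vanish, so this is a well-defined score, and ii) holds. Property iii) follows from Lemma 4.3 b), applied with the index $s$ for which $\xi\ge w^{s+1}$ and $\xi\not\ge w^s$.

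To verify i), note that any move leaves some coordinate $c\in C$ at a fixed value $\gamma$. Suppose that the move changes $G^s$. Then, for some $p$, one of its two points has $p$th coordinate above $w^{s+1}(p)$, and the other has it below $w^s(p)$. By blocking,

$$w^{s+2}(c)<\gamma<w^{s-1}(c),$$

where $w^{-1}(c)=+\infty$. At most three indices $s$ satisfy this, and Lemma 4.3 a) gives i).

Let $G^*$ be given by Lemma 4.3 for $u\le v$ in $Q$, and put
$$G(x)=G^*(x)+\sum_CG_C(x_C).$$
A move changes $G$ by at most $2m+6m$, and an upward move lowers none of its terms. If $x\ge u$ and $x\ne v$, an upward move raises $G^*$ by at least 1.

If $x\not\ge u$, let $y=x\wedge u$, and let $C$ be the first class on which $y$ differs from $u$. By Lemma 4.1, $y^+=(u_C,y_{-C})\in Q$. Apply iii) to $\xi=y_C$, and choose $w\in Q$ with $w_C=\xi'$. Then

$$y'=(w\vee y)\wedge y^+=(\xi',y_{-C})\in Q.$$

So $y,y'$ is an upward move, and hence so is $x,\ x\vee y'$. Since $(x\vee y')\wedge u=y'$, property ii) shows that this move raises $G_C$ by at least 1. □

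**Lemma 4.5.** Let $\omega=\{x\in\mathbb K:x(c)\ge a\}$ be nonempty, and let $Y$ be the union of the components that meet $\omega$. Then $Y$ contains every point of $\mathbb K$ above one of its points. Moreover, there is a score on $Y$ that vanishes on $\omega$, changes by at most $8m$ in every move, and can be raised by at least 1 by an upward move from every $x\in Y\setminus\omega$.

*Proof.* If $x\le x'$, the join of $x'$ with a path from $x$ to $\omega$ is a path from $x'$ to $\omega$. If $x,x'$ are joined by paths to $y,y'\in\omega$, then $x\wedge x'$ is joined to $y\wedge x'$, and this to $y\wedge y'\in\omega$. So the first assertion holds, and $Y$ is a sublattice.

Put $\pi_p(t)=\arctan t$ if $t<y(p)$ for all $y\in\omega$, and $\pi_p(t)=2$ otherwise. These functions are increasing, so the map $\pi$ that applies them coordinatewise preserves joins, meets and moves. Also, $\pi(x)=(2,\dots,2)$ exactly when $x\in\omega$. Thus $\pi(Y)$ is a connected sublattice with a greatest element. Take a score $G$ on it from Lemma 4.4, normalized to vanish at that element.

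The required score is $G\circ\pi$. It remains only to lift an upward move $\pi(x),\pi(y)$ of a player $i$ to a move from $x$. For each $q$ with $\pi_q(x(q))=2$, choose $y^q\in\omega$ with $y^q(q)\le x(q)$, and put

$$x'=x\vee\Big(y\wedge\bigwedge_qy^q\Big).$$

Then $x'\in\mathbb K$, $x'\ge x$ and $\pi(x')=\pi(y)$. For a coordinate $q$ not belonging to $i$, either $\pi_q(x(q))=2$ or $y(q)=x(q)$. In both cases $x'(q)=x(q)$. So $x,x'$ is an upward move of player $i$. □

**Theorem 4.6.** For a nonempty sublattice $\mathbb K$ of $\mathbb R^m$, the following are equivalent.

i) Every supermodular game on $\mathbb K$ with bounded payoffs has an $\varepsilon$-equilibrium point for every $\varepsilon>0$.

ii) Every supermodular game on $\mathbb K$ with payoffs in $[0,1]$ has an $\varepsilon$-equilibrium point for some $\varepsilon<1/(288m^4)$.

iii) $\mathbb K$ has a component of finite diameter.

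*Proof.* By Lemma 2.1 c) and Theorem 3.2, iii) implies i), and clearly i) implies ii). Suppose that iii) fails. A game violating ii) is constructed in three steps. Condition (1) also compares points of different components, so the components cannot be treated independently.

*Step 1: one ladder.* Let $\tau$ be an ascending ladder, and let $Z(\tau)$ be the union of the components that follow it. Let $Y_s$ and $G_s$ be the set and the score given by Lemma 4.5 for $\omega=\tau_s$. Then $Z(\tau)=\bigcap_sY_s\setminus\tau_\infty$.

Put $\tau_{-1}=\mathbb K$. Call an index $s\ge0$ *active* for player $i$ at $x$ if $S_i(x)$ meets $\tau_{s-1}$. The set of active indices is constant on $S_i(x)$, and taking joins shows that it grows with $x$. Define

$$F_i^\tau(x)=\sum_{s\text{ active for }i\text{ at }x}G_s(x)\quad\text{for }x\in Z(\tau),\qquad F_i^\tau(x)=0\quad\text{otherwise}.$$

By (3), $G_s$ vanishes on a section that meets $\tau_{s+1}$. So at most two active terms are nonzero on any $i$-section, and a move of player $i$ changes $F^\tau_i$ by at most $16m$. On each $i$-section $F_i^\tau$ is a score, hence increasing and supermodular.

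To check (1), write $x=(x_{-i},a)$, $x'=(x_{-i},b)$, $y=(y_{-i},a)$ and $y'=(y_{-i},b)$. If $x\notin Z(\tau)$, the left side of (1) is zero and the right side is nonnegative. If $x\in Z(\tau)$, the four points lie in every $Y_s$, and

$$G_s(x')-G_s(x)=G_s(y')-G_s(y)\ge0,\tag{4}$$

because $G_s$ is a score. When $y\in Z(\tau)$, inequality (1) follows from (4) and the growth of the active set. Otherwise $y,y'\in\tau_\infty$, all the differences in (4) vanish, and both sides of (1) are zero. So the functions $F_i^\tau$ form a supermodular game on $\mathbb K$.

Given $x\in Z(\tau)$, let $s$ be the first index with $x\notin\tau_s$. It is active for every player, and some upward move from $x$ raises $G_s$ by at least 1. So the mover gains at least 1.

*Step 2: all ascending ladders.* Suppose that two ascending ladders $\tau,\tau'$ have the same first coordinate $c_0$ and are followed by a common component $Q$. Given $s$, take $y\in Q\cap\tau_{2s}$. For some $t$, $y\notin\tau'_{2t}$. Then $a'_{2t}>y(c_0)\ge a_{2s}$, so $\tau'_{2t}\subset\tau_{2s}$. The same holds with the ladders interchanged, and therefore $Z(\tau)=Z(\tau')$.

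Choose one ascending ladder for each distinct nonempty set $Z(\tau)$. By the previous paragraph, each point belongs to at most $m$ of these sets. Let $\mathbb K^+$ be their union, and let $F_i^+$ be the sum of the corresponding functions $F_i^\tau$. This supermodular game has three properties:

- a move changes the payoff of the mover by at most $16m^2$;
- at every point of $\mathbb K^+$, some player can gain at least 1;
- the payoffs vanish outside $\mathbb K^+$, which is a union of components.

*Step 3: both directions.* Reversing the order, the descending ladders give a set $\mathbb K^-$ and a supermodular game $F^-_i$ with the same three properties. By Lemma 4.2, $\mathbb K=\mathbb K^+\cup\mathbb K^-$. Put

$$F_i=(16m^2+1)F_i^++F_i^-.$$

At a point of $\mathbb K^+$, some player can gain at least $(16m^2+1)-16m^2=1$. At any other point, the first term vanishes on the whole component, and the second provides a gain of at least 1. A move of player $i$ changes $F_i$ by at most $16m^2(16m^2+2)\le288m^4$. Hence

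$$f_i(x)=\frac{F_i(x)-\inf_{y\in S_i(x)}F_i(y)}{288m^4}$$

defines a supermodular game with payoffs in $[0,1]$ that violates ii). □

The proof of necessity uses the finite dimension, and the payoffs it produces are in general discontinuous.

**Corollary 4.7.** Every nonempty compact sublattice $\mathbb K$ of $\mathbb R^m$ has a component of finite diameter. Hence every supermodular game on it with bounded payoffs, semicontinuous or not, has an $\varepsilon$-equilibrium point for every $\varepsilon>0$.

*Proof.* By Zorn's lemma there is a minimal nonempty compact sublattice $\mathbb K_0\subset\mathbb K$ that is a union of components. If a component $Q\subset\mathbb K_0$ followed a ladder $\tau$, then $\mathbb K_0\cap\tau_\infty$ would be another such set, nonempty by compactness and disjoint from $Q$. This contradicts minimality, and Lemma 4.2 applies. □

**Example 4.8.** Consider two players with real strategies, and let $j$ denote the opponent of $i$.

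a) The half-plane $\{x_1<x_2\}$ has finite diameter. The strip $\{|x_1-x_2|\le1\}$ is connected and has infinite diameter. On the strip, the payoffs $f_i=x_i-x_j$ are bounded and supermodular, and some player can always gain 1.

b) Boundedness from above is not enough. The supermodular game $f_i=-(x_i-x_j-1)^2$ on $\mathbb R^2$ has no $\varepsilon$-equilibrium point with $\varepsilon<1$.

c) Ordinal complementarity is not enough. The bounded payoffs $f_i=\arctan(x_i-x_j)$ on $\mathbb R^2$ are strictly increasing in $x_i$, so they have the single crossing property. There is no $\varepsilon$-equilibrium point with $\varepsilon<\pi/2$.

### 4.3. Exact equilibrium points

As in [4], $f_i$ is *sup-compact* if $\{y\in S_i(x):f_i(y)\ge s\}$ is compact for all $x$ and $s$. Let $A_i$ be the projection of $\mathbb K$ on the strategies of player $i$. The last result shows that, on closed connected sets, exact existence allows very little departure from compactness.

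**Theorem 4.9.** Let $\mathbb K$ be a nonempty closed sublattice of $\mathbb R^m$ with a single component. Every supermodular game on $\mathbb K$ with sup-compact payoffs has an equilibrium point if and only if at most one of the sets $A_i$ lacks a greatest element and at most one lacks a least element. The same equivalence holds for continuous sup-compact payoffs.

*Proof.* Assume the condition. Place all players but one at their least strategies, and let the remaining player take a best response. This gives $\underline x\in\mathbb K$ with $D_i(\underline x)=0$ for all $i$. Next take a point above $\underline x$ at which all players but one use their greatest strategies, and let the remaining player make a best upward move. This gives $\bar x\ge\underline x$ with $U_i(\bar x)=0$ for all $i$. Let

$$W=\{x\in\mathbb K:\underline x\le x\le\bar x,\ D_i(x)=0\text{ for all }i\}.$$

The supremum $x^*$ of a nonempty chain in $W$ is the limit of an increasing sequence $x^k$ from the chain, so $x^*\in\mathbb K$. For $y\in S_i(x^*)$ with $y\le x^*$, Lemma 2.3 b) gives $f_i(y)\le f_i(x^k\vee y)$. The points $x^k\vee y$ converge to $x^*$ within $S_i(x^*)$, so sup-compactness gives $f_i(y)\le f_i(x^*)$. Thus $x^*\in W$, and by Zorn's lemma $W$ has a maximal element $x$.

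Suppose that player $i$ has a profitable upward move $x,y$. By Lemma 2.2,
$$f_i(y)-f_i(y\wedge\bar x)\le U_i(\bar x)=0.$$
So a maximizer $x'$ of $f_i$ on $\{w\in S_i(x):x\le w\le\bar x\}$ differs from $x$. Lemma 2.3 c) with $\eta=0$ gives $x'\in W$, a contradiction. Hence $U_i(x)=D_i(x)=0$ for all $i$, and $x$ is an equilibrium point by Lemma 2.3 a).

Conversely, suppose that two players lack greatest strategies; the other case is symmetric. Then there are coordinates $p,q$ of different players such that $\mathbb K(p)$ and $\mathbb K(q)$ have no maximum. Choose $z^0\le z^1\le\cdots$ in $\mathbb K$, strictly increasing and cofinal in both of these coordinates. For $c\in\{p,q\}$, let $t^c$ be the increasing, piecewise linear, $\mathbb R^m$-valued function with $t^c(z^k(c))=z^{k+1}$, constant to the left of $z^0(c)$. For each player $i$ choose $c_i\in\{p,q\}$ not belonging to $i$, and put

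$$f_i(x)=-\big\|x_i-t^{c_i}(x(c_i))_i\big\|^2,$$

with the Euclidean norm. These payoffs are continuous and sup-compact, and they define a supermodular game.

Given $x\in\mathbb K$, let $k$ be the first index with $z^k\not\le x$. Then $t^p(x(p))\ge z^k$ and $t^q(x(q))\ge z^k$. Consider the first nontrivial move of an increasing path from $x$ to $x\vee z^k$. It raises some coordinates of one player, none of them beyond $z^k$, so it is strictly profitable. Therefore there is no equilibrium point. □
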